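\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\lr}{\succeq_{\mathrm{lr}}}
\newcommand{\defeq}{\stackrel{\hbox{\tiny def}}{=}}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short, Elementary Proof of the Correctness\\ of the Robust Outcome Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  \noindent
  The robust outcome test reports discrimination against a group whose members
  are approved less often and yet perform better once approved. Gaebler and Goel
  showed that such a report is correct under monotone likelihood ratio
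  assumptions, even when utilities are real-valued and decisions are noisy. Here
  we give a self-contained proof of their theorem, in full generality, in about
  a page. The idea is that the stricter of two decision rules equals the more
  lenient one times a non-decreasing factor. Each half of the test then reduces
  to one application of Chebyshev's covariance inequality. This factorization is
  weaker than the original assumption on decision rules, and we show that it
  cannot be weakened further for rules that always reject sufficiently weak
  applicants.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An auditor who suspects a bank of holding two groups to different standards can
make two simple comparisons. The benchmark test asks which group is granted
loans less often. The outcome test \citep{becker1957, becker1993} asks which
group's loans perform better. Either comparison can show a gap at a bank that
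treats everyone alike, because the two applicant pools may differ. For the
outcome test, this difficulty is known as inframarginality \citep{ayres2002,
simoiu2017}.

\citet{gaebler2024, gaebler2025} proposed inferring discrimination only when the
two comparisons agree, a rule since adapted to peer review by
\citet{ibrahim2026}. They proved that this ``robust outcome test'' is correct
when both the applicant pools and the decision rules satisfy the monotone
likelihood ratio property (MLRP).\footnote{%
  This is Theorem~3 of the arXiv version, proved in its Appendix~A. Our
  comparisons are with that text. The journal version places the general result
  in its supplement as Theorem~S2. We have seen only the outline of that
  supplement, which lists the same preparatory material.
}
Theirs is the only proof we know of. Its hard step compares the two outcome
rates through a third, counterfactual rate, obtained by applying one group's
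rule to the other group's applicants. The first of the two resulting comparisons
invokes a characterization of the MLRP, due to \citet{ruschendorf1991}, as
stochastic dominance under every tilt. The second expands each rule as a mixture
of threshold rules, exchanges the order of integration, rewrites the result as
an average of tail means under a tilted law of thresholds, and invokes the
characterization again.

Here we compare the two outcome rates directly. We show that the stricter
group's borrowers are distributed as the other group's borrowers reweighted by a
single explicit function. Whenever the benchmark test points the wrong way, that
function is non-decreasing, and so the outcome test does not. The argument needs
no counterfactual rate, mixture of thresholds, or tail means, and it quotes no
result on stochastic orders.

We keep Gaebler and Goel's division into two cases, according to which group has
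the stronger applicants. Our two tools are classical, and both are proved below.
One is Chebyshev's covariance inequality \citep[\S 2.17]{hardy1952}. The other
is the fact that the likelihood ratio order implies the reversed hazard rate
order \citep[Theorem~1.C.1]{shaked2007}, for which we use the usual integration
argument \citep[cf.][Theorem~1]{dumbgen2023}. Comparing two weighted
distributions through the ratio of their weights is also a familiar device in
reliability theory \citep[e.g.,][]{bartoszewicz2006, misra2008}. Our
contribution is to see that these tools suffice for the theorem, and to identify
the condition on decision rules that it actually requires.

\section{Statistical Guarantees}
\label{sec:guarantees}

\subsection{Formal Setup}
\label{sec:setup}

We work in the general model of \citet{gaebler2024}. An individual has a group
\(G \in \{0, 1\}\) and a real-valued utility \(U\), and receives a decision \(D
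\in \{0, 1\}\). At the bank, \(U\) is the expected return on a loan, and \(D =
1\) means that the loan is made. Writing \(p(u) \defeq \Pr(G = 1 \mid U = u)\),
the standing assumptions are
\begin{equation}
\label{eq:standing}
  \E|U| < \infty, \qquad 0 < p(U) < 1 \ \text{a.s.}, \qquad
  \Pr(D = 1, G = g) > 0 \ \text{for} \ g \in \{0, 1\}.
\end{equation}
The two tests compare the decision rates and the outcome rates,
\[
  \DR_g \defeq \Pr(D = 1 \mid G = g), \qquad
  \OR_g \defeq \E[U \mid D = 1, G = g].
\]
The standard applied to group \(g\) is its \emph{risk-decision curve}
\[
  d_g(u) \defeq \Pr(D = 1 \mid U = u, G = g).
\]
A property, such as monotonicity, holds \emph{\(U\)-a.s.}\ if it holds on a set
that contains \(U\) with probability one.

The curve \(d_g\) \emph{generates} a probability distribution \(H_g\) on
\([-\infty, \infty]\) if it agrees \(U\)-a.s.\ with \(F_g(u) \defeq
H_g([-\infty, u])\). Such a curve is \(U\)-a.s.\ non-decreasing. Let \(h_0\) and
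\(h_1\) be the densities of \(H_0\) and \(H_1\) with respect to \(\mu \defeq H_0
+ H_1\). We write \(H_0 \lr H_1\) if \(h_0 / h_1\), read as \(\infty\) where
\(h_1 = 0\), is non-decreasing outside a \(\mu\)-null set. The pair
\emph{satisfies the MLRP} if \(H_0 \lr H_1\) or \(H_1 \lr H_0\).

\begin{thm}[Gaebler and Goel]
\label{thm:main}
  Assume that \(p\) is \(U\)-a.s.\ monotone, and that \(d_0\) and \(d_1\)
  generate distributions \(H_0\) and \(H_1\) satisfying the MLRP. If
  \begin{equation}
  \label{eq:test}
    \DR_0 > \DR_1 \qquad \text{and} \qquad \OR_0 < \OR_1,
  \end{equation}
  then \(d_0(U) \geq d_1(U)\) a.s., and \(\Pr(d_0(U) > d_1(U)) > 0\).
\end{thm}

Threshold rules \(d_g(u) = \mathbf 1(u \geq t_g)\) generate point masses, any
two of which satisfy the MLRP. For these rules, the theorem gives \(t_0 < t_1\).

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Under the MLRP, the stricter standard amounts to the more lenient one followed
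by a second review, which stronger applicants are at least as likely to pass.

\begin{lem}
\label{lem:factor}
  If \(H_0 \lr H_1\), then \(F_0 = r F_1\) on \(\R\) for some non-decreasing \(r
  : \R \to [0, 1]\).
\end{lem}

\begin{proof}
  Outside a \(\mu\)-null set, \(s < t\) implies \(h_0(s) h_1(t) \leq h_1(s)
  h_0(t)\). Given \(x < y \leq \infty\), integrate this over \(s \in [-\infty,
  x]\) and \(t \in (x, y]\), and add \(F_0(x) F_1(x)\) to both sides, to get
  \[
    F_0(x) F_1(y) \leq F_1(x) F_0(y).
  \]
  So \(F_0 / F_1\) is non-decreasing where \(F_1 > 0\), and taking \(y =
  \infty\) gives \(F_0 \leq F_1\). Set \(r = 0\) on the initial segment where
  \(F_1 = 0\), and \(r = F_0 / F_1\) elsewhere.
\end{proof}

Next, let \(V\) and \(V'\) be independent and identically distributed. If
\(f(V)\), \(w(V)\), and their product are integrable, then expanding the
right-hand side shows that
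\begin{equation}
\label{eq:chebyshev}
  2 \Cov(f(V), w(V)) = \E\big[(f(V) - f(V')) \, (w(V) - w(V'))\big].
\end{equation}
The covariance is therefore non-negative when \(f\) and \(w\) are \(V\)-a.s.\
monotone in the same direction, and non-positive when they are monotone in
opposite directions. This is Chebyshev's inequality.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Suppose that the conclusion fails. Then
  \begin{equation}
  \label{eq:factor}
    d_0 = r d_1 \quad \text{\(U\)-a.s., for some non-decreasing} \ r : \R \to
    [0, 1].
  \end{equation}
  If \(H_0 \lr H_1\), this is Lemma~\ref{lem:factor}. If \(H_1 \lr H_0\), the
  lemma with the groups exchanged gives \(d_0 \geq d_1\) \(U\)-a.s., so the
  conclusion can fail only if \(d_0 = d_1\) \(U\)-a.s., and we take \(r = 1\).

  By Bayes' rule, the law of \(U\) in group 0 has the \(U\)-a.s.\ monotone
  density
  \[
    \ell(u) \defeq \frac {\Pr(G = 1)} {\Pr(G = 0)} \cdot \frac {1 - p(u)} {p(u)}
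  \]
  with respect to its law in group 1. Write \(\E_1\) for expectation given \(G =
  1\), and \(\E_*\) for expectation given \(D = 1\) and \(G = 1\), with all
  functions evaluated at \(U\). By Eq.~\eqref{eq:factor},
  \begin{equation}
  \label{eq:reweight}
    \E[f D \mid G = 0] = \E_1[f \ell d_0] = \E_1[f \ell r d_1]
    = \DR_1 \cdot \E_*[f \ell r]
  \end{equation}
  for every measurable \(f \geq 0\). The identity thus also holds, with every
  integrand integrable, whenever \(\E|f(U)| < \infty\).

  \smallskip\noindent
  \textbf{Case 1} (\(\ell\) is non-increasing)\textbf{.}
  Since \(d_0 \leq d_1\), \(d_1\) is non-decreasing, and \(\E_1[\ell] = 1\),
  Eq.~\eqref{eq:chebyshev} gives
  \[
    \DR_0 = \E_1[\ell d_0] \leq \E_1[\ell d_1] \leq \E_1[\ell] \, \E_1[d_1]
    = \DR_1.
  \]

  \noindent
  \textbf{Case 2} (\(\ell\) is non-decreasing)\textbf{.}
  Now \(\ell r\) is non-decreasing, as both factors are non-negative and
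  non-decreasing. Dividing Eq.~\eqref{eq:reweight} for \(f(u) = u\) by
  Eq.~\eqref{eq:reweight} for \(f = 1\), and then using
  Eq.~\eqref{eq:chebyshev}, gives
  \[
    \OR_0 = \frac {\E_*[U \ell r]} {\E_*[\ell r]} \geq \E_*[U] = \OR_1,
  \]
  where the denominator is \(\DR_0 / \DR_1 > 0\).

  \smallskip
  In either case, Eq.~\eqref{eq:test} fails.
\end{proof}

In lending terms, Eq.~\eqref{eq:reweight} says that group 0's borrowers look
like group 1's borrowers reweighted by \(\ell r\). The factor \(\ell\) accounts
for who applies, and the factor \(r\) for the second review. A group that faces
the second review can be approved more often only if \(\ell\) favors high
utilities. But then both factors do, and its borrowers perform at least as well.

\section{More General Decision Makers}
\label{sec:general}

The proof uses the MLRP of \(H_0\) and \(H_1\) only through
Lemma~\ref{lem:factor}. Theorem~\ref{thm:main} therefore holds for any two
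non-decreasing curves, one of which is the other times a non-decreasing function
with values in \([0, 1]\).

This requirement is strictly weaker. Suppose that \(U\) has a positive density
on \(\R\), and that the bank can fund only a random fraction \(\kappa \in (0,
1)\) of qualifying applicants, so that \(d_g(u) = \kappa \cdot \mathbf 1(u \geq
t_g)\), say with \(t_1 < t_0\). Then \(H_g\) has mass \(\kappa\) at \(t_g\) and
mass \(1 - \kappa\) at \(\infty\). At the points \(t_1 < t_0 < \infty\), the
ratio \(h_0 / h_1\) takes the values \(0\), \(\infty\), and \(1\), so the MLRP
fails. Yet \(d_0 = r d_1\) with \(r(u) = \mathbf 1(u \geq t_0)\).

For a bank that always rejects sufficiently weak applicants, the factorization
is exactly what prevents the test from reporting discrimination against the
favored group.

\begin{prop}
\label{prop:sharp}
  Let \(d_0 \leq d_1\) be non-decreasing functions from \(\R\) to \([0, 1]\),
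  with \(d_1(z) = 0\) for some \(z\). The following are equivalent:
  \begin{enumerate}
    \item \(d_0 = r d_1\) for some non-decreasing \(r : \R \to [0, 1]\);
    \item Eq.~\eqref{eq:test} fails in every population that has these
      risk-decision curves, satisfies Eq.~\eqref{eq:standing}, and has
      \(U\)-a.s.\ monotone \(p\).
  \end{enumerate}
\end{prop}

The proof, a three-point construction, is in Appendix~\ref{app:math}.
Theorem~\ref{thm:main} does not depend on it.

\section{Discussion}
\label{sec:discussion}

The correctness of the robust outcome test comes down to the signs of two
covariances, one among applicants and one among borrowers. The same calculation
covers discrete and continuous utilities, sharp and noisy decisions, and
generated distributions with mass at \(\pm \infty\). It also does not matter
whether the generated distributions are unique, since any pair satisfying the
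MLRP supplies a factor \(r\).

Two limitations of the original theorem remain. First, we still assume that
\(p\) is monotone, and \citet{gaebler2024} show by example that the test can err
otherwise. Second, the theorem gives the direction of a double standard but not
its size, and it says nothing when the two tests disagree.

\appendix

\section{Mathematical Appendix}
\label{app:math}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
  The first statement implies the second by the proof of Theorem~\ref{thm:main},
  from Eq.~\eqref{eq:factor} onward.

  Suppose that the first statement is false. Then there are \(x < y\) with
  \begin{equation}
  \label{eq:violation}
    d_0(x) d_1(y) > d_1(x) d_0(y),
  \end{equation}
  since otherwise \(r = d_0 / d_1\), with \(r = 0\) where \(d_1 = 0\), would
  serve. In particular \(d_0(x) > 0\), so all four values in
  Eq.~\eqref{eq:violation} are positive and \(z < x\).

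  Take two groups of equal size, and put \(\epsilon \defeq d_0(x) / 6\). Let
  \(U\) take the values \(z, x, y\) with probabilities \(\frac13, \frac13,
  \frac13\) in group 0 and \(1 - 2\epsilon, \epsilon, \epsilon\) in group 1, and
  draw decisions according to \(d_0\) and \(d_1\). Then Eq.~\eqref{eq:standing}
  holds, and \(p(z) > p(x) = p(y)\). Nobody with utility \(z\) is approved, so
  \[
    \DR_1 \leq 2 \epsilon = \frac {d_0(x)} 3 < \frac {d_0(x) + d_0(y)} 3
    = \DR_0.
  \]
  Among approved members of group \(g\), the odds of utility \(y\) against
  utility \(x\) are \(d_g(y) / d_g(x)\). By Eq.~\eqref{eq:violation}, these odds
  are strictly larger in group 1. Hence \(\OR_0 < \OR_1\), so
  Eq.~\eqref{eq:test} holds and the second statement is false.
\end{proof}

\end{document}
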